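# The source condition for deconvolution in spaces of measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with the Radon norm is studied for the convolution of a signed measure with a non-zero square integrable kernel. The usual source condition forces the positive and the negative part of the solution to have disjoint compact supports. The validity of the converse is determined for every kernel on the real line and every radial kernel in higher dimensions, assuming that the domain is compact or the convolution injective. There is a critical radius such that the converse holds for all measures supported in an open ball of this radius, whereas no measure whose support contains a larger ball satisfies the source condition. The radius is infinite if the Fourier transform of the kernel has a convergent logarithmic integral, and it is zero for the Gaussian. Non-radial, non-negative kernels with compact support are covered under a weak condition at the edge of the support. Below the critical radius, masses and moments of separated components converge with rate $\mathcal O(\delta)$, without sparsity and for any positive gap. Above it, no method attains this rate uniformly. The main tool is a version of the Beurling–Malliavin theorem which yields non-negative functions.

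**Keywords:** Inverse problems, finite Radon measures, deconvolution, source condition, convergence rates, Beurling–Malliavin theorem.

**AMS Subject Classification (2020):** 65J20, 46E27, 42A85, 30D15.

## 1 Introduction

The subject of this paper is the recovery of a signed Radon measure from a blurred and noisy image. Given a kernel $k\in L^2(\mathbb R^d)$ and a closed set $\Omega\subset\mathbb R^d$, one seeks $\mu\in\mathcal M(\Omega)$ with

$$K^*\mu=k*\mu=f^0 \tag{1}$$

from data $f^\delta\in H=L^2(\mathbb R^d)$ satisfying $\|f^\delta-f^0\|\le\delta$. Bredies and Pikkarainen [6] showed that

$$\min_{\mu\in\mathcal M(\Omega)}\ \frac{\|K^*\mu-f^\delta\|^2}{2}+\alpha\|\mu\|_{\mathcal M} \tag{2}$$

is a regularization method. Following [7], they obtained the rate $\mathcal O(\delta)$ in the Bregman distance for solutions $\mu^\dagger$ which satisfy the *source condition*

$$\exists\,h\in H:\qquad |Kh|\le1\ \text{ on }\Omega,\qquad\langle\mu^\dagger,Kh\rangle=\|\mu^\dagger\|_{\mathcal M}. \tag{3}$$

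The function $Kh$ is now called a dual certificate, and most stability results for (2) start from it. It was observed in [6, Remark 7] that (3) requires $\mu^\dagger$ to be *separated*: its positive and negative parts must have disjoint compact supports. For the second model problem of that paper, an elliptic equation, separation was shown to be sufficient. For the first one, deconvolution with a compactly supported kernel, the question was not decided.

We answer it in terms of the *critical radius*

$$r(k)=\sup\{r\ge0\ :\ \text{some }Kh\not\equiv0\text{ vanishes on an open ball of radius }r\}. \tag{4}$$

Suppose that $\Omega$ is compact or the convolution is injective, and that $|\hat k(\xi)|=\kappa(|\xi|)$ is radial, which is no restriction for $d=1$. We prove that a measure supported in an open ball of radius $r(k)$ satisfies (3) if and only if it is separated. No measure whose support contains a larger ball satisfies (3). The radius is infinite whenever

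$$\int_0^\infty\frac{\log\kappa(t)}{1+t^2}\,\mathrm dt>-\infty. \tag{5}$$

Under (5), the source condition is therefore the same as separation. No regularity of $\kappa$ is needed: it may have infinitely many zeros and decay faster than any power. For non-increasing $\kappa$, condition (5) is also necessary. We obtain the same equivalence for non-radial, non-negative kernels with compact support which do not vanish extremely fast at the edge of the support.

The critical radius is also the limit of linear stability. Below it, the minimizers of (2) recover the masses and moments of the components of a separated measure with rate $\mathcal O(\delta)$. Next to an extended object of larger radius, no method can determine the height of a peak with this rate uniformly.

Earlier constructions of certificates for deconvolution mostly concern finite sums of delta peaks. They assume that the peaks are about a kernel width apart [1, 2, 8], or that they are positive [20, 23], or they divide a band-limited certificate by a non-vanishing $\hat k$ [11]. The stability of the support under a non-degenerate source condition is analyzed in [12]. In our setting, $Kh$ has to be exactly constant on sets which may have interior points, so that interpolation at finitely many points is of no use. For Gaussian mixtures, it is known that separated non-atomic components cannot be estimated at a polynomial rate [25].

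On the side of harmonic analysis, $r(k)$ is, for $d=1$, the exponential type of the measure $|\hat k|^2\,\mathrm d\xi$. This quantity goes back to Krein and is studied in [5, 13, 22]. Lemma 4 and the first part of Proposition 2 below belong to that circle of ideas. The solvability of convolution equations with compactly supported kernels is classical as well [9, 14], and the recovery of a mollified solution is the idea of [17]. These results do not provide the constraint $|Kh|\le1$, which leaves no room for overshoot. To meet it, we prove that the function in the Beurling–Malliavin theorem [4] can be chosen non-negative (Theorem 2). For monotone weights this follows from Ingham's construction [15]. For general weights we have not found it in the literature. Multi-dimensional versions without positivity are given in [10, 26].

Section 2 fixes the setting and derives the necessary conditions. Section 3 contains the theorem on non-negative multipliers, and Section 4 uses it to characterize the source condition. Convergence rates and their converses follow in Section 5. Section 6 summarizes the results and names the remaining cases.

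## 2 Deconvolution in spaces of measures

Throughout, $k\in L^2(\mathbb R^d)$ is real and non-zero, and measures are real and finite, with Jordan decomposition $\mu=\mu_+-\mu_-$. We write $\|\cdot\|$ for the norm of $H$ and $B_r$ for the open ball of radius $r$ about the origin, with $B_\infty=\mathbb R^d$. The Fourier transform is $\hat\nu(\xi)=\int e^{-ix\cdot\xi}\,\mathrm d\nu(x)$. Constants $C$ may change from line to line. The operator

$$(Kh)(x)=\int_{\mathbb R^d}k(y-x)h(y)\,\mathrm dy$$

maps $H$ continuously into $\mathcal C_0(\mathbb R^d)$, hence into $\mathcal C_0(\Omega)$, and has the adjoint (1). Minimizers of (2) exist by [6, Proposition 1].

We always regard $Kh$ as a function on all of $\mathbb R^d$. The range of $K$ consists of the real functions $w$ with $\hat w=|\hat k|g$ for some $g\in L^2$. It is invariant under translations and under $x\mapsto-x$. We call $k$ *isotropic* if $|\hat k(\xi)|=\kappa(|\xi|)$. All kernels on $\mathbb R$ and all radial kernels are isotropic.

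For the positive results we assume:

$$\Omega\text{ is compact, or }k*\nu=0\text{ implies }\nu=0\text{ for all }\nu\in\mathcal M(\mathbb R^d). \tag{A}$$

The implication holds if $\hat k\ne0$ almost everywhere. For compactly supported $\nu$ it is always true, since $\hat\nu$ is then analytic.

**Proposition 1.** *If $\mu^\dagger$ satisfies (3), then $\mu^\dagger$ is separated and its support contains no ball of radius larger than $r(k)$.*

*Proof.* Let $w=Kh$. By (3), $w=\pm1$ holds $\mu^\dagger_\pm$-almost everywhere, and by continuity on $\operatorname{supp}\mu^\dagger_\pm$. As $w\in\mathcal C_0(\mathbb R^d)$, these sets are disjoint and compact. If $\operatorname{supp}\mu^\dagger$ contains a ball of radius $r$, then $w$ is constant there. For $0<|a|<r$, the function $w-w(\cdot+a)$ lies in the range of $K$ and vanishes on a ball of radius $r-|a|$. It is not zero, since $w$ cannot be periodic. Hence $r\le r(k)$. □

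*Example 1.* If $k$ has compact support, then $Kh$ has compact support whenever $h$ has. Thus $r(k)=\infty$, and (A) holds because $\hat k$ is analytic. If $|\hat k(\xi)|\le Ce^{-c|\xi|}$ with $c>0$, as for the Gaussian, then every $Kh$ is real analytic and $r(k)=0$.

We need some facts from function theory, see [16, Chapter III]. A function $q$ on $\mathbb R$ is *Poisson integrable* if $\int|q(t)|(1+t^2)^{-1}\,\mathrm dt<\infty$, and we then put

$$(Pq)(x+iy)=\frac1\pi\int_{\mathbb R}\frac{y\,q(t)}{(x-t)^2+y^2}\,\mathrm dt,\qquad y>0.$$

If $F\not\equiv0$ is bounded and analytic in the upper half-plane and continuous up to $\mathbb R$, then $\log|F|$ is Poisson integrable and $\log|F|\le P\log|F|$. If $F\not\equiv0$ is entire of exponential type at most $a$ and bounded on $\mathbb R$, then

$$\log|F(x+iy)|\le a|y|+(P\log|F|)(x+i|y|),\qquad y\ne0. \tag{6}$$

If such an $F$ has no zeros in the upper half-plane, equality holds for $y>0$ with $a$ replaced by $\limsup_{y\to\infty}y^{-1}\log|F(iy)|$.

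A *weight* is an even, non-negative, Lipschitz continuous and Poisson integrable function on $\mathbb R$. The Beurling–Malliavin theorem reads as follows.

**Theorem 1.** [4, 18] *For each weight $\omega$ and each $a>0$, there is a non-zero $\psi\in L^2(\mathbb R,\mathbb C)$ with support in $[-a,a]$ and $|\hat\psi|\le e^{-\omega}$.*

## 3 Non-negative multipliers

A *mollifier of radius $\varepsilon$* is a continuous, radial function $\varphi\ge0$ with integral one and support in $\overline B_\varepsilon$. The aim of this section is to find mollifiers with the decay of Theorem 1. This cannot be reduced to monotone weights. For instance, a weight made of tents of height and width $2^n/n$ at the points $\pm2^n$ has no Poisson integrable majorant which increases with $|t|$. We first obtain positivity near an endpoint of the support and then correct the interior by approximation.

Fix a weight $\omega$ with $\omega(t)\ge|t|^{1/2}$. Let $\mathcal D$ be the space of real, continuous, compactly supported functions $\phi$ on $\mathbb R$ such that $|\hat\phi|\le Ce^{-\lambda\omega}$ for some $C$ and some $\lambda>1$. It is invariant under reflection and under convolution with compactly supported measures. Applying Theorem 1 to $2\omega$ and taking real or imaginary parts, we see that $\mathcal D$ has non-zero elements with arbitrarily small support.

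**Lemma 1.**

*(i) The space $\mathcal D$ is invariant under multiplication by polynomials.*

*(ii) For each bounded open interval $I$, the elements of $\mathcal D$ with support in $I$ are dense in $\mathcal C_0(I)$.*

*Proof.* (i) Let $|\hat\phi|\le Ce^{-\lambda\omega}$ with $\lambda>1$, and choose $T$ such that $\vartheta=\frac2\pi\arctan T$ satisfies $\lambda\vartheta>1$. Let $t\in\mathbb R$ and $|x+iy-t|\le1$, $y\neq0$. The Poisson kernel at $x+i|y|$ gives mass at least $\vartheta$ to $[x-T,x+T]$. Since $\omega$ is non-negative and Lipschitz, $(P\omega)(x+i|y|)\ge\vartheta\omega(t)-C$. By (6) and Cauchy's estimate, $|\hat\phi'(t)|\le Ce^{-\lambda\vartheta\omega(t)}$. Hence $x\phi\in\mathcal D$.

(ii) Let $\nu\in\mathcal M(I)$ annihilate all $\phi\in\mathcal D$ with support in $I$. By (i), all moments of $\phi\nu$ vanish, so $\phi\nu=0$. For each point of $I$, there is such a $\phi$ which does not vanish at this point. Thus $\nu=0$, and the Hahn–Banach theorem gives the claim. □

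The next lemma uses the classical device of moving zeros to the real axis.

**Lemma 2.** *For each $a>0$, there are $\psi\in\mathcal D$ with support in $[0,10a]$ and $m\ge0$ with $\int_0^\infty m(t)(1+t^2)^{-1}\,\mathrm dt<\infty$ such that*

$$\int_0^\infty\psi(x)e^{-sx}\,\mathrm dx=\exp\Big(-\int_0^\infty\frac{s\,m(t)}{s^2+t^2}\,\mathrm dt\Big),\qquad\operatorname{Re}s>0. \tag{7}$$

*Proof.* Take a non-zero $\psi_0\in\mathcal D$ with support in $[-a,a]$. After multiplying by a power of $x$, taking the even part and scaling, we may assume that $\hat\psi_0$ is even with $\hat\psi_0(0)=1$. Hadamard's theorem gives $\hat\psi_0(z)=\prod_j(1-z^2/z_j^2)$. Put

$$\Psi(z)=\|\psi_0\|_1^{-1}\prod_j\Big(1-\frac{z^2}{|z_j|^2}\Big).$$

The triangle inequality, applied to each factor, shows that $|\Psi|\le|\hat\psi_0|/\|\psi_0\|_1\le1$ on $\mathbb R$. By Jensen's formula, $n(t)=\#\{j:|z_j|\le t\}$ satisfies $2n(t)\le eat+C$. Consequently,

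$$\sum_j\log\Big(1+\frac{|z|^2}{|z_j|^2}\Big)=\int_0^\infty\frac{2|z|^2n(t)}{t(t^2+|z|^2)}\,\mathrm dt\le\frac{\pi ea}{2}|z|+o(|z|).$$

So $\Psi$ has exponential type $b\le5a$. By the Paley–Wiener theorem, it is the Fourier transform of an element of $\mathcal D$ with support in $[-b,b]$. Let $\psi$ be the translate of this element with support in $[0,2b]$. The left-hand side of (7) equals $e^{-bs}\Psi(is)$.

On each circle about the origin, $|\Psi|$ is maximal on the imaginary axis, where $\Psi$ is positive. Hence $b=\limsup_{y\to\infty}y^{-1}\log\Psi(iy)$. As $\Psi$ has only real zeros, the case of equality in (6) gives (7) for $s>0$ with $m=-\frac2\pi\log|\Psi|$. Analytic continuation completes the proof. □

The function $\psi$ may change its sign infinitely often near $0$. We remove these oscillations by convolution with a measure adapted to $m$. Positivity then follows from a saddle point estimate, as in the proofs of local limit theorems.

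**Lemma 3.** *For each $a>0$, there are $\phi_1\in\mathcal D$ with support in $[0,11a]$ and $\eta\in\,]0,a]$ such that $\phi_1>0$ on $]0,\eta]$.*

*Proof.* Take $\psi$ and $m$ from Lemma 2, let $m_0(t)=m(t)+\sqrt t$, and define

$$\beta(s)=14\int_0^\infty\Big(\frac1{1+t}-\frac1{s+t}\Big)m_0(t)\,\mathrm dt,\qquad E(s)=\beta(s)+\int_0^\infty\frac{s\,m(t)}{s^2+t^2}\,\mathrm dt.$$

The function $\beta(1+\cdot)$ vanishes at $0$ and has a completely monotone derivative. Therefore $e^{-\beta(1+\cdot)}$ is the Laplace transform of a probability measure $\rho_0$ on $[0,\infty[$, see [24, Chapters 3 and 5]. Let $\mathrm d\rho=e^x\,\mathrm d\rho_0$ and $p=\psi*\rho$. Then $p$ is real and continuous, vanishes on $]-\infty,0]$, and has the Laplace transform $e^{-E(s)}$ for $\operatorname{Re}s>1$. It suffices to show that $p>0$ on some $]0,\eta]$ with $\eta\le a$, for then $\phi_1=\psi*(\rho|_{[0,\eta]})$ has the stated properties.

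We first estimate $E$ on vertical lines. Write $s=y+i\xi$ with $y>1$, and $\tau=y+t$. We claim that

$$\operatorname{Re}\frac{s}{s^2+t^2}-\frac{y}{y^2+t^2}\ge-13\,\frac{\xi^2}{\tau(\tau^2+\xi^2)}. \tag{8}$$

Note that $\frac{s}{s^2+t^2}=\frac12\big(\frac1{s+it}+\frac1{s-it}\big)$ has non-negative real part and that $y^2+t^2\ge\tau^2/2$. If $|\xi|\ge\tau/2$, the left-hand side of (8) is at least $-2/\tau$, while the fraction on the right is at least $1/(5\tau)$. If $|\xi|\le\tau/2$, then $|s\pm it|\ge\tau/5$ and

$$\Big|\frac1{s\pm it}-\frac1{y\pm it}+\frac{i\xi}{(y\pm it)^2}\Big|=\frac{\xi^2}{|y\pm it|^2\,|s\pm it|}\le\frac{10\,\xi^2}{\tau^3}.$$

The two terms linear in $\xi$ add up to a purely imaginary number, and the fraction in (8) is at least $4\xi^2/(5\tau^3)$. This proves (8).

The same fraction equals $\frac1\tau-\operatorname{Re}\frac1{s+t}$. Put $\sigma^2=\int_0^\infty m_0(t)\tau^{-3}\,\mathrm dt$, which depends on $y$. Since $0\le m\le m_0$, we obtain

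$$\operatorname{Re}E(y+i\xi)-E(y)\ge\int_0^\infty\frac{\xi^2\,m_0(t)}{\tau(\tau^2+\xi^2)}\,\mathrm dt\ge\begin{cases}\sigma^2\xi^2/2&\text{if }|\xi|\le y,\\ |\xi|^{1/2}/30&\text{if }|\xi|\ge y.\end{cases} \tag{9}$$

The second bound comes from $m_0(t)\ge\sqrt t$ on $[|\xi|,2|\xi|]$. As $y\to\infty$, dominated convergence gives $\sigma\to0$, while $\sigma^2\ge cy^{-3/2}$ gives $\sigma y\to\infty$. For $|\xi|\le y/2$ and $j=1,2,3$, the bounds $|s\pm it|\ge\tau/5$ and $|s+t|\ge\tau$ yield $|E^{(j)}(s)|\le C\int_0^\infty m_0(t)\tau^{-j-1}\,\mathrm dt$. In particular,

$$E'(y)\to0,\qquad|E''(y)|\le C\sigma^2,\qquad|E'''(s)|\le C\sigma^2/y.$$

Now evaluate the inverse Laplace transform at $x=E'(y)$ and substitute $\xi=u/\sigma$:

$$2\pi\sigma\,e^{E(y)-xy}\,p(x)=\int_{\mathbb R}\exp\Big(E(y)+\frac{iu}{\sigma}E'(y)-E\Big(y+\frac{iu}{\sigma}\Big)\Big)\,\mathrm du. \tag{10}$$

Fix $T\ge1$. For $|u|\le T$ and large $y$, the exponent is the real number $E''(y)u^2/(2\sigma^2)\ge-Cu^2$, up to an error $\mathcal O(T^3/(\sigma y))$. For $|u|>T$ we use (9). The lower limit of (10) as $y\to\infty$ is therefore at least

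$$\int_{|u|\le1}e^{-Cu^2}\,\mathrm du-\int_{|u|>T}e^{-u^2/2}\,\mathrm du-\lim_{y\to\infty}\sigma\int_{\mathbb R}e^{-|\xi|^{1/2}/30}\,\mathrm d\xi.$$

The last term is zero and $C$ does not depend on $T$, so this is positive for large $T$. Hence $p(E'(y))>0$ for all large $y$. This forces $E'(y)>0$. As $E'$ is continuous and tends to zero, these points fill an interval $]0,\eta]$. □

**Theorem 2.** *For each weight $\omega$, each $d\ge1$ and each $\varepsilon>0$, there is a mollifier $\varphi$ of radius $\varepsilon$ on $\mathbb R^d$ such that $|\hat\varphi(\xi)|\le Ce^{-\omega(|\xi|)}$ for some $C$.*

*Proof.* Adding $(1+|t|)^{1/2}$, we may assume $\omega(t)\ge|t|^{1/2}$. Take $\phi_1$ and $\eta$ from Lemma 3 with $a=\varepsilon/6$ and put

$$\phi_2(x)=\phi_1(\varepsilon+x)+\phi_1(\varepsilon-x).$$

This is an even element of $\mathcal D$ with support in $[-\varepsilon,\varepsilon]$, and it is positive for $\varepsilon-\eta\le|x|<\varepsilon$. Let $I=\{|x|<\varepsilon-\eta/2\}$ and let $c>0$ be the value of $\phi_2$ on $\partial I$. By Lemma 1 (ii), there is $\phi_3\in\mathcal D$ with support in $I$ and $|\phi_3-(c-\phi_2)|<c$ on $I$. We may take $\phi_3$ even. Then $\phi=\phi_2+\phi_3\in\mathcal D$ is positive on $]-\varepsilon,\varepsilon[$ and zero elsewhere. After normalization, this settles the case $d=1$.

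For $d=2n+1$, the Fourier transform of $x\mapsto\phi(|x|)$ is $\big(-\frac{2\pi}{t}\frac{\mathrm d}{\mathrm dt}\big)^n\hat\phi(t)$, evaluated at $t=|\xi|$. It has the required decay by Lemma 1 (i). For even $d$, integrate the mollifier on $\mathbb R^{d+1}$ with respect to the last variable. This restricts its Fourier transform to $\mathbb R^d$. □

## 4 Local inversion and the source condition

We now show that below the critical radius, the data control a mollified version of the unknown.

**Definition 1.** The kernel $k$ is *locally invertible up to radius* $R\in[0,\infty]$ if for all $0<r<R$ and $\varepsilon>0$, there are a mollifier $\varphi$ of radius $\varepsilon$ and a constant $C$ such that

$$\|\varphi*\nu\|\le C\|k*\nu\|\qquad\text{for all }\nu\in\mathcal M(\overline B_r). \tag{11}$$

No regularity of $\hat k$ is needed because the bound on the support of $\nu$ turns an arbitrary Poisson integrable estimate into a Lipschitz one. The area estimate in the following proof is related to Beurling's minimum principle [3].

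**Lemma 4.** *Let $q\ge0$ be Poisson integrable and $r>0$. There is a weight $\omega$ such that each $\nu\in\mathcal M([-r,r])$ with $\log|\hat\nu(t+i)|\le q(t)$ for almost all $t\in\mathbb R$ satisfies $|\hat\nu|\le e^\omega$ on $\mathbb R$.*

*Proof.* First let $q_0\ge0$ be integrable, compactly supported and non-zero, and put $v_0(z)=(Pq_0)(z+i)$. The quotient $v_0(x+iy)/y$ decreases strictly from $\infty$ to $0$ for $y>0$. So there is a unique $Y(x)>0$ with $v_0(x+iY(x))=Y(x)$, and $Y$ is bounded. We claim that

$$\int_{\mathbb R}Y\,\mathrm dx\le\int_{\mathbb R}q_0\,\mathrm dx. \tag{12}$$

The Lipschitz function $\min\{v_0,y\}$ vanishes on $\mathbb R$. The function $v_0$ is harmonic, with $v_0=\mathcal O(|z|^{-1})$ and $\nabla v_0=\mathcal O(|z|^{-2})$. Green's formula on large half-discs therefore gives

$$0=\int_{y>0}\nabla\min\{v_0,y\}\cdot\nabla v_0=\int_{0<y<Y(x)}\partial_yv_0+\int_{y>Y(x)}|\nabla v_0|^2.$$

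The first integral on the right equals $\int(Y(x)-v_0(x))\,\mathrm dx=\int Y-\int q_0$, which proves (12). For $q_0=0$ we put $Y=0$.

Now let $v=Pq$. The quotient $v(x+iy)/y$ is non-increasing in $y$ and tends to zero. Hence the set $Z=\{x+iy:y\ge4,\ v(x+iy)\le y\}$ is non-empty and invariant under upward translations. Define the Lipschitz function

$$\omega_0(\xi)=\inf_{x+iy\in Z}\max\{y,|x-\xi|\}.$$

Let $q_n$ be the restriction of $q$ to $\{2^{n-1}\le|t|\le2^{n+2}\}$, and let $Y_n$ belong to $q_0=2q_n$. For $2^n\le|\xi|<2^{n+1}$ and large $n$,

$$\frac{(P(q-q_n))(\xi+iy)}{y}\le\frac8\pi\int_{\mathbb R}\frac{q(t)}{4^n+t^2}\,\mathrm dt\le\frac12.$$

Moreover, $(Pq_n)(\xi+iy)\le y/2$ for $y\ge Y_n(\xi)+1$. Thus $\omega_0(\xi)\le Y_n(\xi)+4$. By (12) and $\sum_n4^{-n}\int q_n<\infty$, the function $\omega_0$ is Poisson integrable.

Finally, let $\nu\ne0$ be as in the statement and $F=\hat\nu(\cdot+i)$. By (6),

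$$\log|F(x'+iy')|\le r|y'|+v(x'+i|y'|).$$

Given $\xi\in\mathbb R$ and $y>\omega_0(\xi)$, choose $x$ with $|x-\xi|\le y$ and $x+iy\in Z$. For $0<y'\le y/2$, the value $v(x+iy)$ is the Poisson integral of $v(\cdot+iy')$ at height $y-y'$. The corresponding kernel is at least $1/(10\pi y)$ on $[x-2y,x+2y]$, so

$$\int_{x-2y}^{x+2y}v(x'+iy')\,\mathrm dx'\le10\pi y^2.$$

The disc of radius $y/4$ about $\xi-i$ lies in $\{|x'-x|\le2y,\ |y'|\le y/2\}$. Averaging the subharmonic function $\log|F|$ over this disc gives $\log|\hat\nu(\xi)|\le(r+160)y$. The claim follows with $\omega(\xi)=(r+160)(\omega_0(\xi)+\omega_0(-\xi))$. □

**Proposition 2.** *Let $k$ be isotropic and define $k_1\in L^2(\mathbb R)$ by $\hat k_1(t)=\kappa(|t|)|t|^{(d-1)/2}$. Then $k$ is locally invertible up to radius $r(k_1)$, and $r(k_1)\ge r(k)$.*

*Proof.* Let $K_1$ be the operator associated with $k_1$ and let $0<r<r(k_1)$. There is $w=K_1h\not\equiv0$ with $\|h\|=1$ which vanishes on $[-r,r]$. After a reflection, $w_+=w\chi_{]0,\infty[}$ is not zero. For $\nu\in\mathcal M([-r,r])$, consider

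$$g(x)=\int w_+(x+t)\,\mathrm d\nu(t).$$

It vanishes for $x\le0$. For $x\ge0$ it equals $\int w(x+t)\,\mathrm d\nu(t)=\langle h(\cdot+x),k_1*\nu\rangle$, so $|g|\le\|k_1*\nu\|$. With $W(z)=\int w_+(x)e^{izx}\,\mathrm dx$, this gives

$$|W(z)\hat\nu(z)|=\Big|\int_0^\infty g(x)e^{izx}\,\mathrm dx\Big|\le\|k_1*\nu\|\qquad\text{for }\operatorname{Im}z=1.$$

The function $W$ is bounded, analytic and not identically zero on $\{\operatorname{Im}z\ge1\}$. Hence $q(t)=\log^+(1/|W(t+i)|)$ is Poisson integrable. By Lemma 4 and homogeneity, there is a weight $\omega$ with

$$|\hat\nu(t)|\le e^{\omega(t)}\|k_1*\nu\|\qquad\text{for all }t\in\mathbb R,\ \nu\in\mathcal M([-r,r]). \tag{13}$$

Now let $\nu\in\mathcal M(\overline B_r)$ be a measure on $\mathbb R^d$. For each unit vector $\theta$, apply (13) to the image of $\nu$ under $x\mapsto x\cdot\theta$, whose Fourier transform is $t\mapsto\hat\nu(t\theta)$. Squaring, integrating over the sphere and using Plancherel's theorem, we find

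$$\int_{|\theta|=1}|\hat\nu(t\theta)|^2\,\mathrm d\theta\le Ce^{2\omega(t)}\|k*\nu\|^2.$$

Thus (11) holds for the mollifier which Theorem 2 provides for the weight $\omega(t)+(1+|t|)^{1/2}$.

It remains to compare the radii. For $d=1$, the operators $K$ and $K_1$ have the same range. Let $d\ge2$, let $w=Kh\not\equiv0$ vanish on $B_r$, and let $0<\eta<r$. For $x_0\in B_\eta$ put

$$w_1(s)=\int_{\mathbb R^d}\hat w(\xi)e^{ix_0\cdot\xi}\cos(s|\xi|)\,\mathrm d\xi=\int_0^\infty a_{x_0}(t)\cos(st)\,\mathrm dt,$$

where $a_{x_0}(t)=t^{d-1}\int_{|\theta|=1}\hat w(t\theta)e^{itx_0\cdot\theta}\,\mathrm d\theta$. The function $a_{x_0}$ is real and is the product of $\hat k_1$ with an element of $L^2(0,\infty)$. So $w_1$ lies in the range of $K_1$. By the finite speed of propagation for the wave equation, $w_1(s)=0$ for $|s|<r-\eta$.

Suppose that $w_1\equiv0$ for all $x_0$ in a countable dense subset of $B_\eta$. For almost every $t$, the analytic function $x_0\mapsto a_{x_0}(t)$ then vanishes identically, which implies $\hat w=0$. This is a contradiction, so $r(k_1)\ge r-\eta$. □

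For non-negative kernels with compact support, isotropy can be replaced by a lower bound for the mass near the edge of the support.

**Proposition 3.** *Let $k\ge0$ have compact support and put $s(\theta)=\max_{x\in\operatorname{supp}k}x\cdot\theta$. Suppose that there are $0<\gamma<1/2$ and $\tau_0>0$ with*

$$\int_{\{x\cdot\theta\ge s(\theta)-\tau\}}k\,\mathrm dx\ge\exp\big(-\exp(\tau^{-\gamma})\big)\qquad\text{for all }|\theta|=1,\ 0<\tau\le\tau_0. \tag{14}$$

*Then $k$ is locally invertible up to radius $\infty$.*

*Proof.* All constants below are independent of $\theta$. The function $W(z)=e^{is(\theta)z}\hat k(z\theta)/\|k\|_1$ satisfies $|W|\le1$ in the upper half-plane. Let $t$ be large and $\varrho=t(\log t)^{-1/(2\gamma)}$, so that $1\le\varrho\le t/2$. Using (14) with $\tau=(\frac12\log t)^{-1/\gamma}$, we get

$$-\log W(it)\le t\tau+\sqrt t+C\le C\varrho^2/t.$$

For $0\le y\le t/2$, the Poisson inequality for $W(\cdot+iy)$ then yields

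$$\int_{-2t}^{2t}-\log|W(x+iy)|\,\mathrm dx\le-10\pi t\log W(it)\le C\varrho^2.$$

Fix $r>0$, let $\nu\in\mathcal M(\overline B_r)$ with $\|k*\nu\|\le1$, and put $F(z)=\hat\nu(z\theta)$. As $k*\nu$ is supported in a fixed ball, $|FW|\le Ce^{C\operatorname{Im}z}$ in the upper half-plane. The lower half-plane is treated in the same way with $-\theta$ in place of $\theta$. Averaging $\log|F|$ over discs of radius $\varrho$ shows that $\log|F|\le C\varrho$ on $[-t,t]$. Hence $|\hat\nu(\xi)|\le e^{\omega(|\xi|)}$ with

$$\omega(t)=C(1+|t|)\big(\log(e+|t|)\big)^{-1/(2\gamma)}.$$

This is a weight because $\gamma<1/2$, and Theorem 2 gives (11) as before. □

Condition (14) holds, for example, if the support is a convex body and $k$ is bounded below by $\exp(-\varrho_x^{-N})$ near its boundary, where $\varrho_x$ is the distance to the boundary and $N$ is arbitrary.

Local invertibility lets us prescribe $Kh$ on a ball. The next result also controls it outside.

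**Proposition 4.** *Let (A) hold and let $k$ be locally invertible up to radius $R$. Let $0<r<R$, let $U_\pm\subset B_r$ be disjoint open sets and let $A_\pm\subset U_\pm$ be compact. Then there is $h\in H$ with*

$$|Kh|\le1\ \text{ on }\Omega,\qquad Kh=\pm1\ \text{ on }A_\pm,\qquad\pm Kh\le\tfrac14\ \text{ on }\Omega\setminus U_\pm. \tag{15}$$

*Proof.* Choose $\varepsilon>0$ with $r+\varepsilon<R$ and $A_\pm+\overline B_{4\varepsilon}\subset U_\pm$. Let $\varphi$ be a mollifier of radius $\varepsilon$ for which (11) holds on $\overline B_{r+\varepsilon}$. Put

$$g_0=\chi_{A_++\overline B_{2\varepsilon}}-\chi_{A_-+\overline B_{2\varepsilon}},\qquad g=\varphi*\varphi*g_0.$$

Since $\varphi\ge0$, we have $|g|\le1$, $g=\pm1$ on $A_\pm$ and $\pm g\le0$ outside $U_\pm$. In particular, $g=0$ outside $B_r$.

For $\nu\in\mathcal M(\overline B_{r+\varepsilon})$, estimate (11) gives $|\langle\nu,\varphi*g_0\rangle|\le C\|k*\nu\|$. By the Riesz representation theorem, there is $h_0\in H$ with $\langle\nu,\varphi*g_0\rangle=\langle k*\nu,h_0\rangle$ for all these $\nu$. Thus $w_0=Kh_0-\varphi*g_0\in\mathcal C_0(\mathbb R^d)$ vanishes on $\overline B_{r+\varepsilon}$, and

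$$K(\varphi*h_0)=g+\varphi*w_0,\qquad\varphi*w_0=0\ \text{ on }\overline B_r.$$

Let $N=\{h\in H:Kh=0\text{ on }\overline B_r\}$. We show that $\varphi*w_0$ lies in the closure of $KN$ in $\mathcal C_0(\Omega)$. Let $\nu\in\mathcal M(\Omega)$ annihilate $KN$. Then $k*\nu\in N^\perp$, so $k*\nu=\lim_nk*\nu_n$ for some $\nu_n\in\mathcal M(\overline B_r)$. By (11), $\varphi*\nu_n$ converges in $L^2$, hence in $L^1$, to a function $u$ with support in $\overline B_{r+\varepsilon}$. It follows that $k*(u-\varphi*\nu)=0$. Either alternative in (A) now gives $\varphi*\nu=u$, and therefore

$$\langle\nu,\varphi*w_0\rangle=\int u\,w_0\,\mathrm dx=0.$$

By the Hahn–Banach theorem, there is $h_1\in N$ with $|\varphi*w_0-Kh_1|\le\frac14$ on $\Omega$. For $h=\varphi*h_0-h_1$, we have $Kh=g$ on $\overline B_r$ and $|Kh|\le\frac14$ on $\Omega\setminus B_r$. This implies (15). □

We can now state the main result.

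**Theorem 3.** *Let $k$ be isotropic or satisfy the assumptions of Proposition 3.*

*(i) If (A) holds, a measure $\mu^\dagger\in\mathcal M(\Omega)$ with support in an open ball of radius $r(k)$ satisfies the source condition if and only if it is separated.*

*(ii) No measure whose support contains a ball of radius larger than $r(k)$ satisfies the source condition.*

*(iii) For $\Omega=\mathbb R^d$, all separated measures satisfy the source condition if and only if $K^*$ is injective and $r(k)=\infty$.*

*Proof.* Proposition 1 gives (ii) and the necessity in (i). By Proposition 2 or 3, $k$ is locally invertible up to radius $r(k)$. After a translation, Proposition 4 with $A_\pm=\operatorname{supp}\mu^\dagger_\pm$ gives the sufficiency in (i).

In (iii), only the necessity of injectivity remains. Let $K^*\nu=0$ with $\nu\ne0$. Choose compact subsets of the two sets of a Hahn decomposition whose union $S$ satisfies $|\nu|(S)>|\nu|(\mathbb R^d\setminus S)$. Then $\mu^\dagger=\nu|_S$ is separated, and (3) would imply

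$$\|\mu^\dagger\|_{\mathcal M}=\langle\mu^\dagger-\nu,Kh\rangle\le\|\mu^\dagger-\nu\|_{\mathcal M}<\|\mu^\dagger\|_{\mathcal M}.\qquad\square$$

Applying Propositions 4 and 1 to Lebesgue measure on $\Omega=\overline B_r$ shows that local invertibility up to radius $R$ implies $R\le r(k)$. Hence $r(k)=r(k_1)$ in Proposition 2. This leads to explicit criteria.

**Corollary 1.** *Let $k$ be isotropic.*

*(i) If (5) holds, then $r(k)=\infty$, and for every closed $\Omega$ the source condition is equivalent to separation.*

*(ii) If $\kappa\le\kappa_0$ on some $[t_0,\infty[$, $t_0>0$, where $\kappa_0$ is non-increasing and $\int_{t_0}^\infty t^{-2}\log\kappa_0(t)\,\mathrm dt=-\infty$, then $r(k)=0$. In this case the source condition fails whenever the support has an interior point.*

*Proof.* (i) We have $\hat k\ne0$ almost everywhere, so (A) holds. The function $\hat k_1(t)/(1+t^2)$ is square integrable with Poisson integrable logarithm. By [21, Theorem XII], it is the modulus of the Fourier transform of a function which vanishes on a half-line. The real or the imaginary part of that function is a non-zero element of the range of $K_1$. Thus $r(k_1)=\infty$, and Theorem 3 applies.

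(ii) Let $w\not\equiv0$ in the range of $K_1$ vanish on an interval. After convolution with a narrow smooth mollifier, we may assume $\hat w(t)=\kappa(|t|)g(t)$ with $g\in L^1$. Then $M(t)=\int_t^\infty|\hat w|\le\|g\|_1\kappa_0(t)$ for $t\ge t_0$, so $\int_{t_0}^\infty t^{-2}\log M(t)\,\mathrm dt=-\infty$. By Levinson's theorem [16, Section VII.A], a function with this property which vanishes on an interval is zero. Hence $r(k_1)=0$. □

*Example 1. (continued)* The source condition is equivalent to separation for every compactly supported kernel on $\mathbb R$ and for every compactly supported radial kernel. The same is true for every kernel on $\mathbb R$ which vanishes on a half-line, since (5) holds by [21, Theorem XII]. Among the kernels $\hat k(\xi)=\exp(-|\xi|^s)$, $s>0$, the equivalence holds exactly for $s<1$. Among the kernels $\hat k(\xi)=\exp(-|\xi|/\log^s(e+|\xi|))$, it holds exactly for $s>1$.

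## 5 Regularization properties

The certificate (15) gives more than a Bregman estimate. Together with (11), it controls where the mass of the regularized solutions lies and how much of it each component receives.

**Theorem 4.** *Let $k$ be as in Theorem 3 and let (A) hold. Let $A_\pm\subset\Omega$ be disjoint compact sets in a common open ball of radius $r(k)$, with open neighborhoods $U_\pm$. Let $V$ be a bounded open set whose boundary does not meet $A_+\cup A_-$, let $Q$ be a polynomial, and let $\varepsilon>0$, $c\ge1$.*

*Then there are a mollifier $\varphi$ of radius $\varepsilon$ and a constant $C$ with the following property. Each $\mu^\dagger$ with $\operatorname{supp}\mu^\dagger_\pm\subset A_\pm$ is the unique minimum norm solution of (1) for $f^0=K^*\mu^\dagger$, and for $\delta/c\le\alpha\le c\delta$, each minimizer $\mu$ of (2) satisfies*

$$\big|\|\mu\|_{\mathcal M}-\|\mu^\dagger\|_{\mathcal M}\big|+\mu_+(\Omega\setminus U_+)+\mu_-(\Omega\setminus U_-)\le C\delta, \tag{16}$$

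$$\|\varphi*(\mu-\mu^\dagger)\|+\Big|\int_VQ\,\mathrm d(\mu-\mu^\dagger)\Big|\le C\delta. \tag{17}$$

*Proof.* Translating, and shrinking $U_\pm$ and $\varepsilon$, we may assume that the sets $U_\pm$ are disjoint, lie in $B_r$ with $r<r(k)$, and have distance greater than $\varepsilon$ from $\partial V$. Take $h$ from Proposition 4 and $\varphi$ from (11). For $\mu\in\mathcal M(\Omega)$, let $\mu'=\mu_+|_{U_+}-\mu_-|_{U_-}$ and

$$\mathcal B=\|\mu\|_{\mathcal M}-\langle\mu,Kh\rangle=\|\mu\|_{\mathcal M}-\|\mu^\dagger\|_{\mathcal M}-\langle K^*(\mu-\mu^\dagger),h\rangle.$$

Using (15) only with $\frac12$ in place of $\frac14$, we obtain

$$\|\mu-\mu'\|_{\mathcal M}=\mu_+(\Omega\setminus U_+)+\mu_-(\Omega\setminus U_-)\le2\mathcal B.$$

If $\mu$ solves (1) and $\|\mu\|_{\mathcal M}\le\|\mu^\dagger\|_{\mathcal M}$, then $\mathcal B\le0$. So $\mu=\mu'$ has compact support, and $\mu=\mu^\dagger$ follows.

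Now let $\mu$ minimize (2) and put $\varrho=\|K^*\mu-f^\delta\|$. As in [7], comparison with $\mu^\dagger$ gives $\frac12\varrho^2+\alpha\mathcal B\le\frac12\delta^2+\alpha\|h\|(\varrho+\delta)$, that is,

$$\tfrac12(\varrho-\alpha\|h\|)^2+\alpha\mathcal B\le\tfrac12(\delta+\alpha\|h\|)^2.$$

Hence $\mathcal B\le C\delta$ and $\|K^*(\mu-\mu^\dagger)\|\le C\delta$, which proves (16). It also follows that $\|K^*(\mu'-\mu^\dagger)\|\le C\delta$, so $\|\varphi*(\mu'-\mu^\dagger)\|\le C\delta$ by (11).

Convolution with $\varphi$ preserves the leading terms of a polynomial. Thus $Q=\varphi*Q_1$ for some polynomial $Q_1$, and $Q\chi_V=\varphi*(Q_1\chi_V)$ on $U_+\cup U_-$. Therefore

$$\Big|\int_VQ\,\mathrm d(\mu'-\mu^\dagger)\Big|=\big|\langle Q_1\chi_V,\varphi*(\mu'-\mu^\dagger)\rangle\big|\le C\delta.$$

Since $\|\mu-\mu'\|_{\mathcal M}\le C\delta$, estimate (17) follows. □

*Remark 1.* Suppose that $\mu^\dagger$ has an isolated peak at $x_0$, and let $V$ be a small ball about $x_0$. Choosing $Q=1$, $Q(x)=x_i$ and $Q(x)=|x-x_0|^2$ shows that the mass and the centroid of $\mu|_V$ have errors $\mathcal O(\delta)$, and that $\int_V|x-x_0|^2\,\mathrm d|\mu|=\mathcal O(\delta)$. The remaining part of $\mu^\dagger$ need not be sparse or have any regularity.

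In [6, Example 1], the kernel has compact support in a bounded open set $\Omega'$, and the data are known only on a bounded window $D$. The spaces are then $H=L^2(D)$ and $\mathcal M(D-\Omega')$. This operator is never injective, since each complex zero of $\hat k$ produces a non-zero element of its null space. The results nevertheless persist.

**Proposition 5.** *Let $k$ be as in Theorem 3 and have compact support. For given $A_\pm$, $U_\pm$, $V$, $Q$, $\varepsilon$ and $c$, there is $L>0$ such that the source condition and the conclusions of Theorem 4 hold in this setting for every window $D\supset B_L$.*

*Proof.* Take $r$ and $h$ as in the preceding proof with $\Omega=\mathbb R^d$. Choose $L$ with $\overline B_r+\operatorname{supp}k\subset B_L$ and $\|k\|\,\|h\chi_{\mathbb R^d\setminus B_L}\|\le\frac14$. Replacing $h$ by $h\chi_{B_L}\in L^2(D)$ leaves $Kh$ unchanged on $\overline B_r$ and changes it by at most $\frac14$ elsewhere. So (15) holds with $\frac12$ in place of $\frac14$. For $\nu\in\mathcal M(\overline B_r)$, the function $k*\nu$ is supported in $D$, so (11) remains valid. The proof of Theorem 4 used nothing else. □

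We conclude with converse statements, which hold for all kernels. The first one rests on a standard duality argument, compare [19].

**Proposition 6.**

*(i) If $\mu^\dagger$ violates (3), there are data with $\|f^\delta-K^*\mu^\dagger\|\le\delta$ such that, for any choice of $\alpha$, the minimizers $\mu_\alpha^\delta$ of (2) satisfy $(\|\mu^\dagger\|_{\mathcal M}-\|\mu^\delta_\alpha\|_{\mathcal M})/\delta\to\infty$ as $\delta\to0$.*

*(ii) Let $S\subset\Omega$ be a closed ball of radius larger than $r(k)$ and let $x_0\in\Omega\setminus S$. For arbitrary maps $\Lambda_\delta:H\to\mathbb R$,*

$$\frac1\delta\sup\big|\Lambda_\delta(f^\delta)-\mu^\dagger(\{x_0\})\big|\longrightarrow\infty\qquad\text{as }\delta\to0,$$

*where the supremum is taken over all $\mu^\dagger\ge0$ on $S\cup\{x_0\}$ with mass at most one and all $f^\delta$ with $\|f^\delta-K^*\mu^\dagger\|\le\delta$.*

*Proof.* (i) Let

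$$\lambda(\delta)=\sup\{\|\mu^\dagger\|_{\mathcal M}-\|\mu\|_{\mathcal M}\ :\ \|K^*(\mu-\mu^\dagger)\|\le\delta\}.$$

Suppose that $\lambda(\delta_n)\le C\delta_n$ along a null sequence. By convexity along segments starting at $\mu^\dagger$, this measure then minimizes $\|\mu\|_{\mathcal M}+C\|K^*(\mu-\mu^\dagger)\|$. The sum and chain rules for subdifferentials give $h\in H$ with

$$\|\mu\|_{\mathcal M}\ge\|\mu^\dagger\|_{\mathcal M}+\langle\mu-\mu^\dagger,Kh\rangle\qquad\text{for all }\mu\in\mathcal M(\Omega),$$

which is (3). Hence $\lambda(\delta)/\delta\to\infty$. Choose $\tilde\mu$ which attains at least half of the supremum, and put $f^\delta=K^*\tilde\mu$. Comparison with $\tilde\mu$ in (2) gives $\|\mu_\alpha^\delta\|_{\mathcal M}\le\|\tilde\mu\|_{\mathcal M}$ for every $\alpha>0$.

(ii) If $h$ is orthogonal to $K^*\mathcal M(S)$, then $Kh$ vanishes on $S$, and so $Kh\equiv0$ by (4). Therefore $K^*\delta_{x_0}$ lies in the closure of $K^*\mathcal M(S)$. Given $n$, choose $\nu\in\mathcal M(S)$ with $\|K^*(\delta_{x_0}-\nu)\|\le1/n$. For small $\delta$, the measures $n\delta(\delta_{x_0}+\nu_-)$ and $n\delta\,\nu_+$ are both admissible. Their data differ by at most $\delta$, and their masses at $x_0$ differ by $n\delta$. The supremum is thus at least $n\delta/2$. □

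## 6 Summary and conclusions

For all kernels on the line and all radial kernels, and under assumption (A), a single number determines on which scale the source condition for deconvolution with the Radon norm reduces to the separation of signs. If the logarithmic integral (5) converges, the two conditions are equivalent on every scale. Tikhonov regularization then recovers the masses and moments of separated components at a linear rate, even if the problem is severely ill-posed. If the critical radius is finite, as it is for the Gaussian, no method has this property uniformly for large objects. The constraint $|Kh|\le1$ thus does not lower the threshold for linear stability, and the reason is the existence of non-negative Beurling–Malliavin functions.

Some questions remain. Our constants are not explicit and depend on the gaps between the components. For a finite critical radius, Theorem 3 does not classify the measures whose support neither lies in an open ball of that radius nor contains a larger ball. In dimension $d\ge2$, we do not know whether every compactly supported kernel is locally invertible without isotropy or the assumptions of Proposition 3.

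## References

[1] T. Bendory, S. Dekel, and A. Feuer, *Robust recovery of stream of pulses using convex optimization*, J. Math. Anal. Appl., 442 (2016), pp. 511–536.

[2] B. Bernstein and C. Fernandez-Granda, *Deconvolution of point sources: a sampling theorem and robustness guarantees*, Comm. Pure Appl. Math., 72 (2019), pp. 1152–1230.

[3] A. Beurling, *A minimum principle for positive harmonic functions*, Ann. Acad. Sci. Fenn. Ser. A I, 372 (1965).

[4] A. Beurling and P. Malliavin, *On Fourier transforms of measures with compact support*, Acta Math., 107 (1962), pp. 291–309.

[5] A. Borichev and M. Sodin, *Weighted exponential approximation and non-classical orthogonal spectral measures*, Adv. Math., 226 (2011), pp. 2503–2545.

[6] K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, SFB-Report 2010-037, Graz, 2010; ESAIM Control Optim. Calc. Var., 19 (2013), pp. 190–218. Numbers refer to the report.

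[7] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[8] E. J. Candès and C. Fernandez-Granda, *Towards a mathematical theory of super-resolution*, Comm. Pure Appl. Math., 67 (2014), pp. 906–956.

[9] C.-C. Chou, *La transformation de Fourier complexe et l'équation de convolution*, vol. 325 of Lecture Notes in Mathematics, Springer, 1973.

[10] A. Cohen, *Fractal uncertainty in higher dimensions*, Ann. of Math., 202 (2025).

[11] Y. De Castro, S. Gadat, C. Marteau, and C. Maugis-Rabusseau, *SuperMix: sparse regularization for mixtures*, Ann. Statist., 49 (2021), pp. 1779–1809.

[12] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[13] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

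[14] L. Ehrenpreis, *Solution of some problems of division IV*, Amer. J. Math., 82 (1960), pp. 522–588.

[15] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc., 9 (1934), pp. 29–32.

[16] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[17] A. K. Louis and P. Maass, *A mollifier method for linear operator equations of the first kind*, Inverse Problems, 6 (1990), pp. 427–440.

[18] J. Mashreghi, F. L. Nazarov, and V. P. Havin, *Beurling–Malliavin multiplier theorem: the seventh proof*, St. Petersburg Math. J., 17 (2006), pp. 699–744.

[19] P. Miller, *Variational regularization theory based on image space approximation rates*, Inverse Problems, 37 (2021), p. 065003.

[20] V. I. Morgenshtern and E. J. Candès, *Super-resolution of positive sources: the discrete setup*, SIAM J. Imaging Sci., 9 (2016), pp. 412–444.

[21] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*, American Mathematical Society, 1934.

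[22] A. Poltoratski, *A problem on completeness of exponentials*, Ann. of Math., 178 (2013), pp. 983–1016.

[23] G. Schiebinger, E. Robeva, and B. Recht, *Superresolution without separation*, Inf. Inference, 7 (2018), pp. 1–30.

[24] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, De Gruyter, second ed., 2012.

[25] W. M. Tai and B. Aragam, *Tight bounds on the hardness of learning simple nonparametric mixtures*, in Proceedings of the 36th Conference on Learning Theory, 2023.

[26] I. Vasilyev, *The Beurling and Malliavin theorem in several dimensions*, preprint, 2023.
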